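# Outage of MMSE MIMO Receivers: The Large $N$ Exponent Is Uncomputable for General Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of a linear MMSE receiver with many antennas is usually described by a Gaussian law, but low block-error rates are governed by its outage exponent. We prove that no algorithm computes this exponent from the antenna correlations, even to a certain fixed relative accuracy. This holds for square, zero-mean Rayleigh channels with transmit correlation only, at one fixed rate per antenna and any fixed, sufficiently high rational SNR. The correlation matrices are block diagonal, with unit diagonal and a common eigenvalue distribution. At the same rate and SNR, approximating the logarithm of the outage probability of a given finite array is NP-hard. Two positive results delimit the phenomenon. For bounded Kronecker correlations at fixed SNR and antenna ratio, the Gaussian law has the correct exponent at all rate back-offs $1\ll x\ll N$. For well-conditioned stationary transmit arrays, the exponent reduces to a problem about eigenvalues.

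## I. Introduction

Linear equalization followed by single-stream decoding keeps a multi-antenna receiver affordable. On a slowly fading channel, the block-error rate of this scheme is set by its outage probability.

Suppose that an array of $M$ transmit antennas is assembled from identical, mutually uncorrelated panels, whose correlation matrix $T_0$ is known exactly. The SNR and the rate per antenna are fixed. How many antennas bring the outage probability below a small target $p$? If $P_{\rm out}\approx e^{-EM^2}$, the answer is $M\approx\sqrt{\log(1/p)/E}$, so we need the exponent $E$.

Kumar, Caire and Moustakas [1] approached such questions through the large $N$ cumulants of the mutual information. In [2] they treated Kronecker correlations by the replica method. Their Gaussian approximation describes fluctuations of order one around a mean of order $M$. Outage at a fixed rate per antenna is a deviation of order $M$, and it is natural to seek the formula that takes over there.

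In this paper we show that no such formula can be evaluated for all $T_0$, already at one fixed rate and a fixed high SNR (Theorem 1). At high SNR, outage occurs when a subspace of inputs fades. The probability of the fade depends on the position of this subspace relative to the eigenvectors of the correlation matrix. The rate lost by a linear receiver depends on its position relative to the individual antennas. The most likely outage therefore solves a packing problem, into which we encode the halting problem. The matrices are specially constructed, and we do not estimate the constants. We also show that, for bounded correlations, the obstruction is absent at back-offs $o(N)$ (Theorem 2), and that eigenvectors play no role for well-conditioned stationary arrays (Theorem 3).

Among earlier results, the mean MMSE rate under correlation was analyzed rigorously in [3]. Large deviations were calculated for the optimal receiver on i.i.d. channels in [4], and for a single SINR on correlated channels in [5]. Counting faded directions underlies the fixed-size diversity results of [1], [6], [7]. Uncomputability is known for the capacity of colored-noise channels specified by computable functions [8], and for Gaussian networks [9]. Here we have a single link with fixed Gaussian signaling and a fixed receiver, so nothing is optimized in the definition of $E$. Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [10], in the graph-coloring form of Culf and Mastel [11]. Related problems about orthogonal projections appear in [9], [13].

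## II. System model

The channel has $M$ inputs, $N$ outputs, SNR $\rho$ and matrix $H=R^{1/2}XT^{1/2}$. Here $X$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and $R,T$ are the receive and transmit correlation matrices. Put
$$A=\sqrt{\rho/M}\,H,\qquad G=G(A)=(I+A^*A)^{-1}.$$
The MMSE SINRs are $\gamma_k=1/G_{kk}-1$. With Gaussian inputs and coding across the antennas,
$$I_N=-\sum_{k=1}^M\log G_{kk},\qquad P_{\rm out}=\mathbb P(I_N\le Mr),\qquad E(T)=-\frac{\log P_{\rm out}}{M^2}.$$
Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

We need two elementary facts. First, $G$ is the upper left block of the contraction $(I+\mathrm i\mathcal A)^{-1}$, where $\mathcal A=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$. The resolvent identity and $0\preceq G\preceq I$ give
$$\|G(A+A')-G(A)\|_1\le\min\{2\operatorname{rank}A',\ 2\sqrt M\|A'\|_F\}.\tag{1}$$
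Second, $1/G_{kk}=\min\{\|x\|^2+\|Ax\|^2:x_k=1\}$. If $a_k$ is the $k$th column of $A$, this gives
$$I_N(A+A')\le I_N(A)+2M\|A'\|,\qquad -\log G_{kk}\le\|a_k\|.\tag{2}$$

## III. Methodology

We state the main result in Section III-A and prove it in Sections III-B to III-D, leaving one lemma for the Appendix. Sections III-E and III-F contain the positive results.

### A. Uncomputability of the outage exponent

**Theorem 1.** *Let $N=M$ and $R=I$. There are absolute constants $\omega>0$, $\rho_0$ and a rational rate $r>0$ with the following property. For every rational $\rho\ge\rho_0$ there is a finitely supported probability measure $\mu_\rho$ on $(0,\infty)$ for which (i)–(iii) hold. Here $\mathcal T_\rho$ is the class of positive definite matrices with algebraic entries, unit diagonal and eigenvalue distribution $\mu_\rho$.*

*(i) No algorithm returns, for every $T_0\in\mathcal T_\rho$, a rational $x$ with*
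$$(1-\omega)\liminf_{n\to\infty}E(T_0\otimes I_n)\le x\le(1+\omega)\limsup_{n\to\infty}E(T_0\otimes I_n).$$

*(ii) No algorithm returns, for every $T_0\in\mathcal T_\rho$, an integer $n_*$ such that $E(T_0\otimes I_n)\ge(1-\omega)E(T_0\otimes I_{n_*})$ for all $n\ge n_*$.*

*(iii) Given $T$ with complex rational entries and eigenvalues in a certain fixed compact interval of $(0,\infty)$, it is NP-hard to approximate $\log P_{\rm out}$ with relative error $\omega$.*

Part (i) does not assume that the limit exists. For the optimal receiver, all matrices of a given size in $\mathcal T_\rho$ have exactly the same outage probability, because the law of $\log\det(I+A^*A)$ depends only on the eigenvalues of $T$.

Let $\mathcal G$ be a loopless multigraph. Replace each edge by two opposite arcs, and let $\alpha$ be the number of arcs. An *$n$-dimensional coloring* assigns to each vertex $u$ three orthogonal projections $P^u_a$ on $\mathbb C^n$, $a\in\mathbb Z_3$, with sum $I$. Minimizing over such colorings, define
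$$\operatorname{def}_n(\mathcal G)=\min\frac1{\alpha n}\sum_{\text{arcs }(u,v)}\sum_a\operatorname{tr}(P^u_aP^v_a).$$
Thus $\operatorname{def}_1$ is the least fraction of monochromatic edges in an ordinary 3-coloring. We use the following known results.

**Fact 1** ([11], building on [10]; see also [12]). *There is a constant $\delta_0>0$ and a computable map from Turing machines to multigraphs such that $\inf_n\operatorname{def}_n=0$ if the machine halts, and $\inf_n\operatorname{def}_n\ge\delta_0$ otherwise.*

In the language of [11], $1-\inf_n\operatorname{def}_n$ is the synchronous quantum value of the 3-coloring game. We represent its rational edge weights by multiplicities.

**Fact 2** ([14]). *For some $\delta_1>0$, it is NP-hard to distinguish $\operatorname{def}_1=0$ from $\operatorname{def}_1\ge\delta_1$.*

The following proposition links colorings to outage.

**Proposition 1.** *Let $N=M$ and $R=I$. For every $\delta_0>0$ there are positive rationals $r,\eta,\rho_0$ and $\xi_-<\xi_+$ such that, for each rational $\rho\ge\rho_0$, there are $\mu_\rho$ and $\nu>0$ with the following property. From any $\mathcal G$ one can compute $T_{\mathcal G}\in\mathcal T_\rho$ such that, whenever $\|T-T_{\mathcal G}\otimes I_n\|\le\nu/\rho$:*

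*(a) if $\operatorname{def}_{n_0}(\mathcal G)\le\eta$, and either $n=3n_0$ or $n$ is sufficiently large, then $E(T)\le\xi_-\log\rho$;*

*(b) if $\operatorname{def}_n(\mathcal G)\ge\delta_0$, then $E(T)\ge\xi_+\log\rho$.*

### B. From graphs to correlation matrices

We first turn coloring into a packing problem with only fifteen subspaces. This fixed number is what makes the rate, the SNR and the spectrum independent of the graph.

**Lemma 1.** *For every $\delta_0>0$ there is a rational $\delta\in(0,1)$ with the following property. From $\mathcal G$ one can compute a multiple $d\le6\alpha^3$ of $\alpha$ and isometries $J_1,\dots,J_{15}:\mathbb C^d\to\mathbb C^{15d}$ with algebraic entries, such that $J=[J_1\cdots J_{15}]$ satisfies $\frac12I\preceq J^*J\preceq\frac32I$. With*
$$K_i=\operatorname{ran}J_i\otimes\mathbb C^n,\qquad \bar P=JJ^*/3,\qquad L=dn,\qquad\kappa=\delta/15,$$
*the following statements hold.*

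*(a) Suppose $\eta>0$, $\operatorname{def}_{n_0}\le\eta$, and either $n=3n_0$ or $n$ is sufficiently large. Then there is a matrix $Y$, made of at most $L/3$ unit columns from each $K_i$, with $Y^*Y\succeq I/2$. The $n$ diagonal blocks $P^{(t)}\in\mathbb C^{15d\times15d}$ of the projection $P$ onto its range satisfy $\sum_t\|P^{(t)}-\bar P\|_F^2\le\eta L$.*

*(b) Suppose $\operatorname{def}_n\ge\delta_0$. Then every orthonormal family $y_1,\dots,y_b$ in $\mathbb C^{15d}\otimes\mathbb C^n$, with any labels $i_l\in\{1,\dots,15\}$, satisfies*
$$\kappa b-\sum_l\operatorname{dist}(y_l,K_{i_l})^2\le\kappa(5-\delta)L.$$

The proof is in the Appendix.

We choose the constants in the following order. First take a small rational $\epsilon>0$ and put $\zeta=\epsilon\kappa\delta$. The $O(\cdot)$ constants in this subsection and the next are absolute, so we may assume that each $O(\epsilon^2)$ term is at most $\zeta/100$ in modulus. Next fix an integer $h\ge400/\zeta$, and then a small $\eta$. Then let $\rho$ be sufficiently large, and finally let $\nu\in(0,1)$ be a sufficiently small rational. No choice depends on $\mathcal G$ or $n$. Repeating every edge $h$ times preserves $\operatorname{def}_n$, so we assume that $h$ divides $d$.

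*The cost of a fade.* Let $m=15d$, $\mathcal F_0=\{0\}$ and $\mathcal F_i=\operatorname{ran}[J_1\cdots J_i]$. For $x=\sum_jJ_jx_j$, define $Z$ by
$$x^*Zx=\sum_{i=1}^{15}\Big\|\sum_{j\le i}J_jx_j\Big\|^2.$$
Then $0\preceq Z\preceq45I$. With $z_i=16-i$,
$$x^*Zx\ge z_i\|x\|^2+\operatorname{dist}(x,\operatorname{ran}J_i)^2\qquad(x\in\mathcal F_i),\tag{3}$$
and equality holds on $\operatorname{ran}J_i$. Put
$$D=I-\epsilon Z,\qquad w_i=1-\epsilon(z_i+\kappa),\qquad w=\tfrac13\sum_iw_i.$$
Then $0\preceq D\preceq I$, $0<w_1<\dots<w_{15}<1$, and
$$\operatorname{tr}(D\bar P)=d(w+5\epsilon\kappa).\tag{4}$$
Let $\Sigma$ be the matrix with eigenvalue $\rho^{w_i}$ on $\mathcal F_i\ominus\mathcal F_{i-1}$.

*The rate lost in a fade.* Use an orthonormal basis of $\mathbb C^m$ in which $Z$ is within $\epsilon$ of its diagonal part in norm, for example an eigenbasis. Put
$$f_j=1-\bar P_{jj}\in[\tfrac12,\tfrac56],\qquad s=100+\frac1{10d}\sum_jf_jZ_{jj}.$$
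Since $\sum_jf_j=10d$, we have $100\le s\le145$ and $\sum_jf_j(s-Z_{jj})=1000d$.

Choose an integer $\ell_j$ within one of $f_j/[\epsilon(s-Z_{jj})]$, and set $g_j=1-f_j/\ell_j$. Then $f_j/\ell_j=\epsilon(s-Z_{jj})+O(\epsilon^2)$. Taylor expansion gives
$$\|\operatorname{diag}(1/g_j)-(1+\epsilon s)D\|=O(\epsilon^2),\tag{5}$$
$$-\sum_{j=1}^m\ell_j\log g_j=d\,(10+500\epsilon+O(\epsilon^2)).\tag{6}$$

*The panel.* For $j\le m$ put $\ell_{m+j}=h-\ell_j$ and $g_{m+j}=1$. Divide $hm$ antennas into $2m$ clusters of sizes $\ell_j$, all of which are at least four.

Let the columns of $V$ be the normalized indicators of the first $m$ clusters. Let $V'$ have $2m$ columns, the $j$th supported on cluster $j$, where its entries are the $\ell_j$th roots of unity divided by $\sqrt{\ell_j}$. Then $[V\ V']$ is an isometry. Define
$$\rho T_{\mathcal G}=V\Sigma V^*+\Lambda V'\Omega V'^*+\nu I,\qquad\Lambda=h\Big(15h(\rho-\nu)-\sum_i\rho^{w_i}\Big),\tag{7}$$
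where $\Omega$ is an orthogonal projection with diagonal
$$\Omega_{jj}=\frac{(\rho-\nu)\ell_j-\Sigma_{jj}}{\Lambda}\qquad(\Sigma_{jj}:=0\text{ for }j>m).$$
These numbers lie in $[0,1]$ and sum to the integer $d/h$. Hence $\Omega$ exists by Horn's theorem [16]. It can be computed with algebraic entries, since it solves a polynomial system with algebraic coefficients.

The matrix $T_{\mathcal G}$ has unit diagonal. The eigenvalues of $\rho T_{\mathcal G}$ are $\rho^{w_i}+\nu$ with multiplicity $d$ each, $\Lambda+\nu$ with multiplicity $d/h$, and otherwise $\nu$. Its size is $15hd$, so its eigenvalue distribution does not depend on $\mathcal G$. Finally, set
$$r=\frac{10+500\epsilon+\zeta/4}{15h},\qquad\xi_-=\frac{w+\zeta/4}{15h},\qquad\xi_+=\frac{w+\zeta/2}{15h}.$$

### C. Bounds on the outage probability

We now prove Proposition 1. We suppress tensor factors $I_n$ and $\mathbb C^n$, and write
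$$\lambda=\log\rho,\qquad q=15L,\qquad M=N=hq.$$

By (7), $A$ has the law of a sum of independent matrices $A_1+A_2+A_3$ with the following properties.

- $A_1=X_1\Sigma^{1/2}V^*/\sqrt N$, where $X_1$ is standard Gaussian of size $N\times q$.
- $A_2$ has rank at most $L/h$ and vanishes on $(\operatorname{ran}V')^\perp$.
- $A_3=X_3\Theta^{1/2}/\sqrt N$, where $X_3$ is standard Gaussian and $0\preceq\Theta\preceq2\nu I$.

Put $S=X_1^*X_1/N$, $W=\Sigma^{1/2}S\Sigma^{1/2}$ and $G'=(I+W)^{-1}$. Then $G(A_1)=I-V(I-G')V^*$. For an antenna $k$ in cluster $j$ of panel $t$, let $\hat g_k=g_j\ge3/4$. We have
$$G(A_1)_{kk}-\hat g_k=\begin{cases}(G'-\bar P)_{jt,jt}/\ell_j,&j\le m,\\0,&j>m.\end{cases}\tag{8}$$
By (6), the number $I_*=-\sum_k\log\hat g_k$ satisfies
$$0.24\,\zeta L\le Mr-I_*\le0.26\,\zeta L.\tag{9}$$

**Proof of (a).** Take $Y$ from Lemma 1(a), with $b\le5L$ columns. Let $U$ be an isometry onto its range, so that $P=UU^*$. A unit vector $y\in K_i$ has $y^*\Sigma y\le\rho^{w_i}$. Hadamard's inequality therefore gives
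$$\det(U^*\Sigma U)=\frac{\det(Y^*\Sigma Y)}{\det(Y^*Y)}\le2^b\rho^{wL}.$$

The rows of $X_1\Sigma^{1/2}U$ are independent Gaussians with covariance $U^*\Sigma U\succeq I$. Let $\mathcal E$ be the event that all its entries have squared modulus at most $1/\lambda$. Bounding the Gaussian density from below on this event gives
$$\mathbb P(\mathcal E)\ge\rho^{-wNL}(2e\lambda)^{-5NL}.$$
On $\mathcal E$ we have $\operatorname{tr}(U^*WU)\le5L/\lambda$. Also, by the block inversion formula,
$$G'\succeq U(I+U^*WU)^{-1}U^*\succeq P-U(U^*WU)U^*.$$
Hence (8), Lemma 1(a) and the Cauchy–Schwarz inequality give
$$\sum_k\big(\hat g_k-G(A_1)_{kk}\big)^+\le L\big(\sqrt{15\eta}+5/\lambda\big).$$
By (1), adding $A_2$ increases this sum by at most $2L/h$.

The matrix $A_1+A_2$ vanishes on the orthogonal complement of $\operatorname{ran}[V\ V']$. The projection onto that complement has diagonal entries at least $1-2/\ell_j$, so $G(A_1+A_2)_{kk}\ge1/2$. The logarithm is 2-Lipschitz on $[1/2,1]$. Together with (2), this yields
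$$I_N(A)\le I_*+2L\big(\sqrt{15\eta}+5/\lambda+2/h\big)+2M\|A_3\|.$$

Independently of $\mathcal E$, we have $\|A_3\|=O(\sqrt\nu)$ with probability at least $1/2$. With our choice of constants the right side is then at most $I_*+0.24\,\zeta L$, which is an outage by (9). Thus, for large $\rho$,
$$P_{\rm out}\ge\tfrac12\mathbb P(\mathcal E)\ge\rho^{-(w+\zeta/4)NL}=\rho^{-\xi_-M^2}.$$

**Proof of (b).** We show that outage forces the eigenvalues $s_j$ of $S$ to make
$$\Psi=\sum_j\log^+(1/s_j)$$
large, and then bound the tail of $\Psi$.

*Step 1: outage requires a large weighted error.* Convexity of $-\log$ gives
$$I_N\ge I_*-\sum_k\frac{G_{kk}-\hat g_k}{\hat g_k}.$$
Using (1), (8) and (5), we get
$$I_N\ge I_*-(1+\epsilon s)\operatorname{tr}[D(G'-\bar P)]-O(\epsilon^2)L-4L/h-4\sqrt M\|A_3\|_F.$$
Let $\mathcal B$ be the event $4\sqrt M\|A_3\|_F>\zeta L/100$. We have $M\|A_3\|_F^2\le2\nu\|X_3\|_F^2$ and
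$$\mathbb P(\|X_3\|_F^2>xM^2)\le(2e^{-x/2})^{M^2}.$$
So $\mathbb P(\mathcal B)\le\rho^{-M^2}$ once $\nu$ is small enough. Outside $\mathcal B$, by (4) and (9), outage implies
$$\operatorname{tr}(DG')\ge L(w+5\epsilon\kappa-0.29\,\zeta).\tag{10}$$

*Step 2: the faded subspace gives a packing.* Consider the spectral subspace of $W$ for the interval $[0,\lambda]$. Choose an orthonormal basis $U=[y_1\cdots y_b]$ of it such that $U^*\Sigma U$ is diagonal. Let $i_l$ be the least $i$ with $\operatorname{dist}(y_l,\mathcal F_i)^2\le1/\lambda$. By minimality,
$$y_l^*\Sigma y_l\ge\rho^{w_{i_l}}/\lambda.$$
The matrix $\tilde U=\Sigma^{1/2}U(U^*\Sigma U)^{-1/2}$ is an isometry. By eigenvalue interlacing,
$$\Psi\ge-\log\det(\tilde U^*S\tilde U)=\log\frac{\det(U^*\Sigma U)}{\det(U^*WU)}\ge\lambda\sum_lw_{i_l}-2q\log\lambda.\tag{11}$$

On the other hand, $G'\preceq UU^*+I/\lambda$. Applying (3) to the projection of $y_l$ onto $\mathcal F_{i_l}$ gives
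$$\operatorname{tr}(DG')\le\sum_lw_{i_l}+\epsilon\Big(\kappa b-\sum_l\operatorname{dist}(y_l,K_{i_l})^2\Big)+O(L\lambda^{-1/2}).$$
By (11) and Lemma 1(b), this is at most
$$\Psi/\lambda+L(5\epsilon\kappa-\zeta)+O(L\lambda^{-1/2}).$$
For large $\rho$, (10) therefore forces
$$\Psi\ge\lambda L(w+0.7\,\zeta).\tag{12}$$

*Step 3: the tail of $\Psi$.* The matrix $S$ has density
$$\frac{N^{Nq}}{\Gamma_q(N)}(\det S)^{N-q}e^{-N\operatorname{tr}S},\qquad\Gamma_q(N)=\pi^{q(q-1)/2}\prod_{j=1}^q(N-j)!.$$
Since $\Psi\le-\log\det S+\frac12\operatorname{tr}S$,
$$\mathbb E\,e^{(N-q)\Psi}\le\frac{N^{Nq}\,\Gamma_q(q)}{\Gamma_q(N)}\Big(\frac2N\Big)^{q^2}\le2^{q^2}\Big(\frac{N^{N-q}}{(N-q)!}\Big)^q\le e^{2Nq}.$$
By Markov's inequality, (12) has probability at most
$$\exp\{-NL[\lambda(1-1/h)(w+0.7\,\zeta)-30]\}\le\rho^{-(w+0.6\zeta)NL}.$$
Adding $\mathbb P(\mathcal B)$ gives $P_{\rm out}\le\rho^{-(w+\zeta/2)NL}=\rho^{-\xi_+M^2}$. ∎

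### D. Proof of Theorem 1

We begin by transferring Fact 2 to dimension three. A *prism* consists of two triangles joined by a perfect matching. Any colors on two nonadjacent vertices of a prism extend to a proper 3-coloring. Ji [15] showed that in every matrix coloring of a prism with zero defect, the projections at these two vertices commute.

Form $\mathcal G^+$ from $\mathcal G$ by repeating each edge $\alpha$ times. For every ordered pair of arcs of $\mathcal G$ with different tails, also attach a new prism having those tails as nonadjacent vertices. Then $\mathcal G^+$ has at most $10\alpha^2$ edges, and it is 3-colorable if $\mathcal G$ is.

Suppose that $\operatorname{def}_3(\mathcal G^+)\to0$ along a sequence of graphs, and take optimal colorings. For a uniformly random arc $(u,v)$ of $\mathcal G$, the pair $(P^u,P^v)$ lies in a fixed compact space. Pass to a weak limit of its law. In the limit, $P^u_aP^v_a=0$ almost surely. By compactness and the prism property, two independent samples of $P^u$ also commute almost surely.

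The support of this marginal is thus a commuting family, with a common unit eigenvector $x$. Color each vertex $u$ by an $a$ maximizing $x^*P^u_ax$. On a neighborhood of the support of the limit law, this rule gives $u$ and $v$ different colors. Hence $\operatorname{def}_1(\mathcal G)\to0$ along the subsequence.

We can therefore fix a rational $\delta_0>0$ that is valid in Fact 1 and for which $\operatorname{def}_1(\mathcal G)\ge\delta_1$ implies $\operatorname{def}_3(\mathcal G^+)\ge\delta_0$. Apply Proposition 1, and choose $\omega$ with $(1+\omega)\xi_-<(1-\omega)\xi_+$.

(i) Let $\mathcal G$ be the graph of a Turing machine and $T_0=T_{\mathcal G}$. If the machine halts, the upper limit of $E(T_0\otimes I_n)$ is at most $\xi_-\log\rho$. Otherwise the lower limit is at least $\xi_+\log\rho$. The number $x$ would decide which case holds.

(ii) Given $n_*$, decide whether $\operatorname{def}_{n_*}(\mathcal G)<\delta_0$. This is a decidable question about real polynomial inequalities. If it holds, the machine halts. If it fails, then $E(T_0\otimes I_n)>\xi_-\log\rho$ for all $n\ge n_*$, and the machine does not halt.

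(iii) Use $\mathcal G^+$ and $n=3$. Omit the middle term of (7), which is allowed because Section III-C also applies with $A_2=0$. The resulting matrix has polynomial size, and we need it only to the fixed accuracy $\nu/(2\rho)$ in norm.

The matrices $J,Z,\bar P,\Sigma$ are obtained from square roots and inverses of matrices with bounded condition number. The basis and the $\ell_j$ require only a diagonalization of $Z$ to fixed accuracy. All of this takes polynomial time. An approximation of $\log P_{\rm out}$ then distinguishes the two cases of Fact 2. ∎

The fixed gap also limits what the coefficients of an expansion can reveal.

**Corollary 1.** *In the setting of Theorem 1, let $\phi_1,\phi_2,\dots$ be bounded computable real functions on $\mathcal T_\rho$. There are sequences $T_j,T_j'\in\mathcal T_\rho$ with $\phi_i(T_j)-\phi_i(T_j')\to0$ for every $i$, while*
$$\limsup_nE(T_j\otimes I_n)\le\xi_-\log\rho<\xi_+\log\rho\le\liminf_nE(T_j'\otimes I_n).$$

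*Proof.* Otherwise, for some $j$, the map $(\phi_1,\dots,\phi_j)$ sends the halting and nonhalting instances to bounded sets at distance at least $1/j$. A finite rational net of the first set would then decide halting. ∎

The list may include the mean rate coefficient $c_{10}$ of [2]. It may also include all antenna averages of products of the diagonal entries $[(I+tT_0)^{-p}]_{kk}$, for rational $t>0$ and positive integers $p$.

### E. Gaussian approximation and outage probability

We return to general $R$ and $T$. Let $\mathcal C_1$ and $\mathcal C_2$ be the exact mean and variance of $I_N$.

**Theorem 2.** *Suppose $\operatorname{tr}R=N$, $\operatorname{tr}T=M$, $\|R\|,\|T\|\le B$, and $\rho,M/N\in[1/B,B]$. There are $c,C>0$, depending only on $B$, such that for $N\ge C$ we have $c\le\mathcal C_2\le C$ and*
$$\Big|\log\mathbb P(I_N\le\mathcal C_1-x)+\frac{x^2}{2\mathcal C_2}\Big|\le C\Big(x+\frac{x^3}N\Big),\qquad1\le x\le cN.$$

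The relative error in the exponent is thus $O(1/x+x/N)$, which vanishes for $1\ll x\ll N$.

*Proof.* Identify $X$, after scaling, with a standard real Gaussian vector. Under any density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/2$, Lipschitz functions have dimension-free Gaussian concentration [18]. If the density is also even, a net argument gives $\|X\|\le C_0\sqrt N$ with probability at least $1-e^{-N}$. On this event $G\succeq g_0I$, where $g_0>0$ depends only on $B$.

Let $\psi(g)=-\log g$ for $g\ge g_0$, continued below $g_0$ by its second-order Taylor polynomial. Put $f=\sum_k\psi(G_{kk})$. Then $f\le I_N$, with equality on the event above. By (2), the mean and the variance $v$ of $f$ differ from $\mathcal C_1,\mathcal C_2$ by $O(e^{-cN})$. It suffices to prove the claim with $\mathbb Ef$ and $v$ in their place.

Differentiating $(I+\mathrm i\mathcal A)^{-1}$ in a direction $\dot X$ gives
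$$\|\dot G\|_F\le C\|\dot X\|_F/\sqrt N,\qquad\|\ddot G\|_1\le C\|\dot X\|_F^2/N.$$
Hence $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le C/N$, and in particular $v\le C$. Differentiating $\mathbb Ef(\sqrt tX)$ at $t=1$ and using $\psi'\le-1$ gives
$$\operatorname{Cov}(f,\|X\|_F^2)\ge\mathbb E\operatorname{tr}(G-G^2)\ge cN.$$
Since $\operatorname{Var}\|X\|_F^2=MN$, we get $v\ge c$.

We now use the Gaussian covariance identity as in Chatterjee [17]:
$$\mathbb E[(f-\mathbb Ef)\varphi(f)]=\mathbb E[\varphi'(f)\Upsilon],\qquad\Upsilon=\int_0^1\big\langle\nabla f(X),\mathbb E_{X'}\nabla f(uX+\sqrt{1-u^2}X')\big\rangle\,du,$$
where $X'$ is an independent copy. Here $\mathbb E\Upsilon=v$, $|\Upsilon|\le C$, and $\Upsilon$ is $C/N$-Lipschitz.

For $\theta\ge0$ let $\mathcal K(\theta)=\log\mathbb Ee^{-\theta(f-\mathbb Ef)}$, and let $\mathbb P_\theta$ be the corresponding tilted law. The identity gives $\mathcal K'(\theta)=\theta\,\mathbb E_\theta\Upsilon$. So the relative entropy $\theta\mathcal K'-\mathcal K$ of $\mathbb P_\theta$ is at most $C\theta^2$. Gaussian concentration and the entropy inequality then give $|\mathbb E_\theta\Upsilon-v|\le C\theta/N$. Therefore
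$$\mathcal K'(\theta)=v\theta+O(\theta^2/N),\qquad\mathcal K(\theta)=v\theta^2/2+O(\theta^3/N).\tag{13}$$
Chernoff's bound with $\theta=x/v$ proves the upper estimate.

For the lower estimate, take a large constant $C_1$ and solve $\mathcal K'(\theta)=x+C_1$. If $c$ is small, (13) gives a solution $\theta=O(x)$ for which $\mathbb P_\theta$ is even and satisfies $\nabla^2\Phi\succeq I/2$. With $\mathbb P_\theta$-probability at least $1/2$, we then have both $I_N=f$ and $x\le\mathbb Ef-f\le x+2C_1$. Undoing the tilt gives
$$\mathbb P(I_N\le\mathbb Ef-x)\ge\tfrac12e^{\mathcal K(\theta)-\theta(x+2C_1)}.$$
Now use (13) and $v\theta^2/2-\theta x\ge-x^2/(2v)$. ∎

### F. Comparison with stationary arrays

The panels in (7) have antennas of equal power but with different neighborhoods. Suppose instead that, for some probability measure $\mu$,
$$\frac1M\sum_k\Big|(T^p)_{kk}-\int x^p\,d\mu\Big|\longrightarrow0\qquad(p=1,2,\dots).\tag{14}$$
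This holds for Toeplitz and circulant matrices with a continuous symbol, as one sees by approximating the symbol by trigonometric polynomials. Put $\bar I_N=-M\log(\operatorname{tr}G/M)$. Its law depends only on the eigenvalues of $R$ and $T$.

**Theorem 3.** *Let $\rho$ be fixed and $M/N\to\beta\in(0,\infty)$. Suppose that $\|R\|$ is bounded, that the eigenvalues of $T$ stay in a compact subset of $(0,\infty)$, and that (14) holds. For all $r,\theta,B>0$ and all sufficiently large $M$,*
$$\mathbb P(I_N\le Mr)\le\mathbb P(\bar I_N\le Mr)\le2\,\mathbb P(I_N\le M(r+\theta))+e^{-BM^2}.$$

*Proof.* The first inequality is Jensen's, as in [1]. For the second, fix a small $\epsilon>0$. Divide the spectral range of $T$ into finitely many short intervals whose endpoints are not atoms of $\mu$. Round the eigenvalues in each interval to a common value, obtaining $\tilde T$ with $T^{1/2}=\tilde T^{1/2}\Xi$ and $\|\Xi-I\|\le\epsilon$. Define $\tilde A,\tilde G$ from $\tilde T$ and the same $X$. Since
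$$G=\Xi^{-1}(\Xi^{-2}+\tilde A^*\tilde A)^{-1}\Xi^{-1},$$
we have $\|G-\tilde G\|\le C\epsilon$ for every $X$. By (14) and polynomial approximation, the eigenprojections $\Pi_i$ of $\tilde T$ satisfy
$$\sum_k|(\Pi_i)_{kk}-\operatorname{tr}\Pi_i/M|=o(M).$$

Choose $B'$ with $\mathbb P(\|X\|_F^2>B'M^2)\le e^{-BM^2}$. Fix $X$ with $\|X\|_F^2\le B'M^2$ and $\bar I_N\le Mr$. Replace it by $XU$, where $U$ is Haar distributed among the unitaries commuting with $\tilde T$. This replaces $\tilde G$ by $U^*\tilde GU$.

The components of the $k$th column of $U$ in the eigenspaces are independent and uniform on spheres. Averaging and the spherical Poincaré inequality give
$$\mathbb E_U(U^*\tilde GU)_{kk}=\sum_i(\Pi_i)_{kk}\frac{\operatorname{tr}(\Pi_i\tilde G)}{\operatorname{tr}\Pi_i},\qquad\operatorname{Var}_U(U^*\tilde GU)_{kk}\le4\sum_i\frac{(\Pi_i)_{kk}}{\operatorname{tr}\Pi_i}.$$
The variances have bounded sum. So, with probability at least $1/2$, the rotated channel satisfies
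$$\sum_k|G_{kk}-\operatorname{tr}\tilde G/M|\le C\epsilon M.$$

All but $C\sqrt\epsilon M$ antennas then have $G_{kk}\ge e^{-r}-C\sqrt\epsilon$. By (2) and the Cauchy–Schwarz inequality, the others contribute at most $C\sqrt{B'}\epsilon^{1/4}M$ to $I_N$. For small $\epsilon$ this gives $I_N\le M(r+\theta)$. Since $XU$ has the law of $X$, the theorem follows. ∎

For $R=I$ and $M\le N$, Guionnet and Zeitouni [19] proved a large deviation principle for the eigenvalue distribution of $A^*A$. Let $\mathcal I$ be its rate function at speed $M^2$. Theorem 3 then gives
$$E(T)\longrightarrow\inf\Big\{\mathcal I(\sigma):\int\frac{d\sigma(x)}{1+x}\ge e^{-r}\Big\}$$
at every $r$ where the right side is continuous.

## IV. Conclusions

For bounded Kronecker correlations at fixed SNR, the mean and variance determine the MMSE outage exponent while the rate back-off is large but $o(N)$. At back-offs of order $N$, well-conditioned stationary arrays still reduce to an eigenvalue problem.

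For general correlations, at one fixed rate and high SNR, neither the exponent nor an array size beyond which it stops dropping can be computed. Any replica or Coulomb-gas procedure that returns a number for every correlation matrix must therefore miss the exponent by a fixed fraction on some input. Design rules for low outage probabilities need structural assumptions on the array, such as (14).

## Appendix

We prove Lemma 1. Here $C$ denotes an absolute constant, $\tau=\operatorname{tr}/L$ and $\|F\|_2^2=\tau(F^*F)$.

*Four unitaries.* Choose a prime $p\in[\alpha,2\alpha]$. Put $d=\alpha(p^2+p)$ and $\mathbb C^d=\mathbb C^\alpha\otimes\mathbb C^{p^2+p}$, with the first factor indexed by arcs.

The group $SL_3(\mathbb Z)$ is generated by one elementary matrix and the cyclic permutation matrix. It acts doubly transitively on the projective plane over $\mathbb F_p$. It therefore acts irreducibly on the $(p^2+p)$-dimensional space of functions with sum zero. Let $U_1,U_2$ be the two generators acting in this way on the second factor. This is the known construction of quantum expanders from group representations; compare [20].

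On $\mathbb C^\alpha$, let $\Delta$ be diagonal with the $\alpha$th roots of unity as entries. Let $O$ cyclically permute the arcs leaving each vertex. Let $U_3$ be block diagonal with respect to the second factor, with blocks running cyclically through the list $\Delta^jO^{j'}$, $1\le j,j'\le\alpha$. Let $U_4$ reverse the arcs.

On $\mathbb C^d\otimes\mathbb C^n$, let $\mathcal N$ be the algebra of matrices $\bigoplus_{(u,v)}I\otimes F^u$, whose blocks depend only on the tail $u$. Let $\mathsf E$ be the trace-preserving conditional expectation onto $\mathcal N$. Every element of $\mathcal N$ commutes with $U_1,U_2,U_3$. Conversely, we claim that
$$\|F-\mathsf EF\|_2\le C\max_{\sigma\le3}\|[U_\sigma,F]\|_2.\tag{15}$$

Property (T) of $SL_3(\mathbb Z)$ [21] says that, in any unitary representation, the distance of a vector from the invariant vectors is at most $C$ times its largest displacement by a generator. Apply this to conjugation. By Schur's lemma, $F$ is within $C\max_{\sigma\le2}\|[U_\sigma,F]\|_2$ of a matrix acting trivially on the second factor. So it suffices to prove (15) for such a matrix.

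Split it as $F=F_{\rm d}+F_{\rm o}$, its diagonal and off-diagonal parts with respect to arcs. The average over $j$ of $\|[\Delta^jO^{j'},F]\|_2^2$ is
$$2\|F_{\rm o}\|_2^2+\|O^{j'}F_{\rm d}O^{-j'}-F_{\rm d}\|_2^2.$$
As $j'$ varies, each residue modulo a vertex degree occurs with at least half its uniform frequency. The last term therefore averages to at least $\|F_{\rm d}-\mathsf EF\|_2^2$. Each member of the list also occurs in $U_3$ with at least half its uniform frequency. Hence $\|[U_3,F]\|_2^2\ge\frac12\|F-\mathsf EF\|_2^2$, which proves (15).

Colorings correspond to triples of projections $Q_a=\bigoplus_{(u,v)}I\otimes P^u_a$ in $\mathcal N$ with sum $I$. The defect of such a coloring equals
$$\sum_a\|Q_aU_4Q_a\|_2^2.\tag{16}$$

*Fifteen subspaces.* Enumerate the pairs $i=(\sigma,a)$ with $0\le\sigma\le4$ and $a\in\mathbb Z_3$. Let $\Gamma$ be the Hermitian matrix whose nonzero $d\times d$ blocks, up to adjoints, are
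$$\begin{aligned}
\Gamma_{(\sigma,a),(\sigma,a')}&=I&&(0\le\sigma\le4,\ a\ne a'),\\
\Gamma_{(0,a),(\sigma,a')}&=I&&(1\le\sigma\le4,\ a\ne a'),\\
\Gamma_{(\sigma,a),(\sigma+1,a')}&=U_\sigma&&(1\le\sigma\le3,\ a\ne a'),\\
\Gamma_{(4,a),(1,a)}&=U_4.
\end{aligned}$$
Then $\|\Gamma\|\le14$. Set $J=(I+\Gamma/30)^{1/2}$. Its block columns are isometries, $J_i^*J_j=\Gamma_{ij}/30$ for $i\ne j$, and $\frac12I\preceq J^*J\preceq\frac32I$.

*Proof of (a).* Take a coloring in dimension $n_0$ with defect at most $\eta$. Replace $P^u_a$ by $\sum_{a'}P^u_{a+a'}\otimes\chi_{a'}\chi_{a'}^*$, where $(\chi_{a'})$ is the Fourier basis of $\mathbb C^3$. The defect is unchanged, and every diagonal entry of every projection becomes $1/3$. Direct sums give such a coloring whenever $3n_0$ divides $n$.

Let $Y$ have the columns $J_{(\sigma,a)}x$, where $x$ runs over an orthonormal basis of $\operatorname{ran}Q_a$. There are $L/3$ columns for each pair $(\sigma,a)$. The matrix $Y^*Y$ is a compression of $J^*J$, so $Y^*Y\succeq I/2$. All $n$ diagonal blocks of $YY^*$ equal $\bar P$.

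Since the $Q_a$ are mutually orthogonal and commute with $U_1,U_2,U_3$, only $U_4$ contributes to $Y^*Y-I$. By (16),
$$\|P-YY^*\|_F^2=\|I-Y^*Y\|_F^2\le\eta L/450.$$
This proves (a) when $3n_0$ divides $n$. Otherwise use the largest multiple of $3n_0$ below $n$. The unused blocks add at most $12n_0d$ to the error, which is less than $\eta L/2$ for large $n$.

*Proof of (b).* We have $\kappa b\le\delta L$. So the inequality can fail only if
$$\sum_l\operatorname{dist}(y_l,K_{i_l})^2\le\delta L\qquad\text{and}\qquad b>(5-\delta)L.$$
Assume both. We write $F\approx F'$ when $\|F-F'\|_2\le C\delta^{1/4}$.

Let $P_i$ project onto the span of the vectors with label $i$. Put $\Pi_i=J_iJ_i^*$ and $B_i=J_i^*P_iJ_i$. Then $0\preceq B_i\preceq I$ and $\sum_i\tau(B_i)\ge5-2\delta$. For $i\ne j$, the relations $P_iP_j=0$ and $\|(I-\Pi_i)P_i\|_2\le\sqrt\delta$ give
$$\|B_i\Gamma_{ij}B_j\|_2\le30\|P_i\Pi_i\Pi_jP_j\|_2\le60\sqrt\delta.\tag{17}$$
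Using $B_i^2\preceq B_i$, we obtain
$$\sum_\sigma\Big\|I-\sum_aB_{\sigma,a}\Big\|_2^2\le5-\sum_i\tau(B_i)+\sum_\sigma\sum_{a\ne a'}\tau(B_{\sigma,a}B_{\sigma,a'})\le C\sqrt\delta.$$
Thus $\sum_aB_{\sigma,a}\approx I$ for each $\sigma$. Consequently, if $U$ is unitary and $B_{\sigma,a}UB_{\sigma',a'}\approx0$ for all $a\ne a'$, then
$$B_{\sigma,a}U\approx B_{\sigma,a}UB_{\sigma',a}\approx UB_{\sigma',a}.$$

Apply this with (17) to the blocks of $\Gamma$. We find that $B_{\sigma,a}\approx B_{0,a}$ for all $\sigma$, and that $[U_\sigma,B_{0,a}]\approx0$ for $\sigma=1,2,3$. By (15), the positive contractions $F_a=\mathsf EB_{0,a}\in\mathcal N$ satisfy $F_a\approx B_{0,a}$. Hence
$$\sum_aF_a\approx I,\qquad F_aF_{a'}\approx\mathbf 1_{a=a'}F_a,\qquad F_aU_4F_a\approx0.$$

It remains to round the $F_a$ to projections. The matrix $F=F_1+2F_2\in\mathcal N$ has spectrum in $[0,3]$. For each fixed polynomial $\varphi$, it satisfies $\varphi(F)\approx\sum_{a=0}^2\varphi(a)F_a$. Let $Q_a$ be its spectral projection onto the points whose nearest element of $\{0,1,2\}$ is $a$, with ties broken arbitrarily.

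On $[0,3]$, the indicator of this set differs from the Lagrange polynomial of $a$ by at most $C|x(x-1)(x-2)|$. Therefore $Q_a\approx F_a$. The $Q_a$ belong to $\mathcal N$ and sum to $I$, so (16) gives $\operatorname{def}_n\le C\sqrt\delta$. For small $\delta$, this contradicts $\operatorname{def}_n\ge\delta_0$. ∎
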